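# Can a neural network be as stable as the function it learns? – Class stability and the shape of the domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Hansen introduced the class stability $\mathcal S(f)$ of a classification function $f$, the integral of the distance to its decision boundary. They proved that on any compact domain there are arbitrarily accurate neural networks (NNs) with class stability at least $\mathcal S(f)-\epsilon$. We ask whether the loss $\epsilon$ can be removed, and show that for the Euclidean distance the answer depends on the shape of the domain. First, on a slightly perturbed cube with a thin slit, we construct a two-class problem for which every sufficiently accurate NN, of any size and with any piecewise analytic activation, is strictly less stable than $f$. Second, on a convex domain no loss is needed, for any measurable $f$ and any number of classes. Either $f$ is itself a ReLU network, or there are arbitrarily accurate shallow NNs that are strictly more stable than $f$. The reason is that, on a convex body, every local maximiser of class stability is a finite polyhedral partition.

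## 1. Introduction

A classifier takes discrete values, so its Lipschitz constant says little about its robustness. Liu and Hansen [9] proposed to integrate the distance to the decision boundary instead, and called the result the *class stability* $\mathcal S(f)$. Their universal stability approximation theorem [9, Theorem 2.4] concerns a classification function $f$ on a compact set and two tolerances $\epsilon_1,\epsilon_2>0$. It provides a shallow NN that interpolates finitely many prescribed stable points, errs on a set of measure less than $\epsilon_2$, and has class stability at least $\mathcal S(f)-\epsilon_1$.

The tolerance $\epsilon_2$ is needed, since a NN cannot follow an arbitrary decision boundary exactly. The status of $\epsilon_1$ is less clear. A network that is allowed a few errors might spend them on moving the boundary to a better position, and so recover the stability lost in approximation. This raises the question studied here:

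> *Is there always an accurate neural network that is at least as stable as its target?*

We give an example where the answer is no, on a domain arbitrarily close in measure to a cube. We then prove that the answer is yes on every convex domain. Both results come from studying the local maximisers of $\mathcal S$.

## 2. Main result

Throughout, $d\ge2$, distances are Euclidean, $\mu$ is Lebesgue measure and $\mathcal Y=\{1,\dots,q\}$. We write $[\psi]:M\to\mathcal Y$ for the classifier defined by a network $\psi$, and $M_\epsilon$ for the $\epsilon$-stable set of $f$. Definitions are in Section 3.

**Theorem 2.1 (Unavoidable loss of stability).** *Let $q\ge2$ and $\theta>0$. There are*

- *a compact set $M\subset\mathbb R^d$, homeomorphic to a closed ball, with $\mu(M\,\triangle\,[-2,2]^d)<\theta$,*
- *a function $f:M\to\{1,2\}$ whose classes are separated by a $C^\infty$ graph, and*
- *constants $\epsilon_0,c>0$,*

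*such that every NN $\psi$ with $\mu([\psi]\ne f)<\epsilon_0$ satisfies the following.*

1. *If its activation is continuous, and real analytic on a dense open subset of $\mathbb R$, then $\mathcal S([\psi])<\mathcal S(f)$.*
2. *If it is a ReLU network with $L$ hidden layers of width at most $N$, then*
$$\mathcal S([\psi])\le\mathcal S(f)-c\,(N+1)^{-16L}.$$

**Remark 2.2 (Interpretation of Theorem 2.1).** The theorem of Liu and Hansen is false with $\epsilon_1=0$, even if arbitrary depth is allowed. At fixed depth and fixed accuracy $\epsilon_2=\epsilon_0$, the width of a ReLU network must grow at least like a power of $1/\epsilon_1$. We have not optimised the exponent. Part 1 covers ReLU, ELU, GELU, sigmoid and the other usual activations. Some hypothesis is needed, since Kolmogorov's superposition theorem writes any continuous map as a NN with a suitable continuous activation.

**Theorem 2.3 (No loss of stability on convex domains).** *Let $M\subset\mathbb R^d$ be compact and convex with non-empty interior, and let $f:M\to\mathcal Y$ be measurable. At least one of the following holds.*

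1. *For every $\epsilon>0$ and every continuous non-polynomial activation, there is a NN $\psi$ with one hidden layer such that*
$$[\psi]=f\ \text{ on }M_\epsilon,\qquad \mu([\psi]\neq f)<\epsilon,\qquad \mathcal S([\psi])>\mathcal S(f).$$
2. *Up to null sets, each class of $f$ is the intersection of $M$ with a finite union of convex polyhedra. Some ReLU network satisfies $[\psi]=f$ almost everywhere and on every $M_\epsilon$, so that $\mathcal S([\psi])=\mathcal S(f)$.*

*If $M$ is strictly convex, then 1 holds unless $f$ is almost everywhere constant.*

**Remark 2.4 (Interpretation of Theorem 2.3).** On a Euclidean ball, [9, Theorem 2.4] holds for $p=2$ with $\epsilon_1=0$. On a cube, or any other convex body, it holds with $\epsilon_1=0$ for ReLU networks if depth is allowed in case 2. Interpolation holds on the whole stable set, and no regularity of the decision boundary is assumed. We do not treat other $\ell^p$ distances.

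### 2.1. Related work

***Class stability:*** The passage from a classifier to a network in Lemma 3.3 is the argument of [9]. Von Berg, Fono, Datres, Maskey and Kutyniok [3] later proved a law of robustness for class stability, which limits the stability of small models fitting noisy samples. In Theorem 2.1 there is no noise and the size is unrestricted. We know of no earlier result on removing $\epsilon_1$, or on the local maximisers of $\mathcal S$. Counting linear pieces against curvature, as in our proof of part 2, is standard [12, 16].

***Stable patterns and convexity:*** Casten and Holland [4] and Matano [10] showed that scalar reaction–diffusion equations with Neumann conditions have no stable non-constant equilibria on convex domains. Such equilibria do exist on dumbbells [8, 10]. Our theorems are counterparts of these results for a non-local functional with arbitrarily many phases. Testing a partition against translations, and against inflations of single classes, is familiar from multi-bubble problems [11].

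***Tools:*** Decomposition into balanced needles comes from $L^1$ optimal transport [6, 7]. Partitions whose parts keep a fixed distance apart were studied, for other energies, in [14]. We select approximate maximisers by a penalty, in the spirit of [5].

## 3. Definitions

Let $M$ be compact with interior $\Omega$, and put $\delta(x)=\operatorname{dist}(x,\mathbb R^d\setminus M)$. Balls are open, and $\mathcal H$ is $(d-1)$-dimensional Hausdorff measure. For a network $\psi:\mathbb R^d\to\mathbb R^q$ and $x\in M$, the label $[\psi](x)$ is the least index of a largest coordinate of $\psi(x)$.

**Definition 3.1 (Class stability).** For measurable $f:M\to\mathcal Y$, put
$$h_i^f(x)=\sup\{r\ge0:\text{almost all of }B(x,r)\text{ lies in }f^{-1}(i)\},\qquad h^f=\sum_ih^f_i,$$
$$\mathcal S(f)=\int_M h^f\,d\mu,\qquad M_\epsilon=\{x\in M:h^f_{f(x)}(x)>\epsilon\}.$$

Almost everywhere, $h^f$ is the measure-theoretic distance to the decision boundary of [9, Section 8]. As in the definition there, the complement of $M$ counts as a separate class. We use this convention for both $f$ and $[\psi]$. The functions $h_i^f$ are 1-Lipschitz, bounded by $\delta$, and positive on disjoint sets.

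**Definition 3.2 (Local optimality).** A function $g:M\to\mathcal Y$ is *$\epsilon$-close* to $f$ if $g=f$ almost everywhere on $M_\epsilon$ and $\mu(g\ne f)<\epsilon$. We call $f$ *locally optimal* if, for some $\epsilon_0>0$, every $\epsilon_0$-close $g$ has $\mathcal S(g)\le\mathcal S(f)$.

**Lemma 3.3.** *If $f$ is not locally optimal, then statement 1 of Theorem 2.3 holds.*

*Proof.* Choose an $\epsilon/2$-close $g$ with $\mathcal S(g)>\mathcal S(f)$, and let $0<\xi<\epsilon/2$. By inner regularity, there are disjoint compact sets $F_i\supset\{h^g_i\ge\xi\}$ in $M$ such that $g=i$ almost everywhere on $F_i$ and $\mu(M\setminus\bigcup F_i)<\epsilon/2$.

Shallow networks with a continuous non-polynomial activation are dense in $C(M;\mathbb R^q)$ [13]. Approximating $(-\min\{1,\operatorname{dist}(\cdot,F_i)\})_i$ gives a network with $[\psi]=i$ on each $F_i$. Then $\mu([\psi]\ne f)<\epsilon$ and $h_i^{[\psi]}\ge h_i^g-\xi$. Hence $\mathcal S([\psi])>\mathcal S(f)$ for small $\xi$.

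Finally, if $x\in M_\epsilon$, then $g=f(x)$ almost everywhere on $B(x,\epsilon/2)$, so $x\in F_{f(x)}$. ∎

## 4. Proof of Theorem 2.1

The domain consists of two chambers joined by a small window. We shape the ceiling so that a prescribed surface spanning the window is a local maximiser of $\mathcal S$.

### 4.1. The domain

Write $x=(y,t)\in\mathbb R^{d-1}\times\mathbb R$. Put $r=10^{-3}$ and $U=\{|y|<r\}$. Fix $\gamma_0\in C_c^\infty(U)$ that is nowhere analytic on $\{|y|<r/2\}$, and let $\gamma=\tau\gamma_0$ with $\tau>0$ small.

Let $\nu(y)$ be the upward unit normal of the graph of $\gamma$, and put
$$\Phi(y,s)=(y,\gamma(y))+s\nu(y),\qquad |s|\le3.$$
This map is $C^\infty$-close to the identity, and equals it for $y\notin\operatorname{supp}\gamma$. It is a diffeomorphism onto its image, with Jacobian $J$ close to 1. The distance from $\Phi(y,s)$ to the graph is $|s|$.

Define smooth functions $\ell_\pm(y)$, close to 1, by
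$$\ell_-=\frac{2+\gamma}{1+\nu_d},\qquad \int_0^{\ell_+}J\,ds=\int_{-\ell_-}^0J\,ds. \tag{4.1}$$
Let $B_\pm(y)$ be the ball with centre $\Phi(y,\pm\ell_\pm)$ and radius $\ell_\pm$. Then $B_-(y)$ touches the floor $t=-2$.

The ceiling is the envelope of the balls $B_+(y)$. Write $o(y)$ for their centres. Let $n(y)$ be the unit vector near $e_d$ with $n\cdot\partial_ko=-\partial_k\ell_+$ for $k<d$. The map $o+\ell_+n$ parametrises a surface with normal $n$. This surface is a graph $t=2+\zeta(y)$, where $\zeta$ is supported in $U$ and is $C^2$-small. Each $B_+(y)$ is tangent to it, and therefore lies below it. Set
$$M=\{(y,t):\|y\|_\infty\le2,\ \ -2\le t\le2+\zeta(y),\ \ |t|\ge\tau(|y|-r)_+^2\}.$$
Let $f=1$ where $t\ge\gamma(y)$, and $f=2$ elsewhere.

For small $\tau$, the set $M$ differs from the cube by measure less than $\theta$. After flattening the ceiling, its horizontal slices are convex bodies that vary continuously. So $M$ is homeomorphic to a ball.

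For $y\in U$, the balls $B_\pm(y)$ avoid the slit, and so lie in $M$. Indeed, for $y\notin\operatorname{supp}\gamma$ their points $(y',t)$ satisfy $|t|\ge|y'-y|^2/2$. For $y\in\operatorname{supp}\gamma$ the claim follows by compactness, for small $\tau$.

Put $\mathcal T=\{\Phi(y,s):y\in U,\ -\ell_-<s<\ell_+\}$. Since $h^f$ is the minimum of $\delta$ and the distance to the graph,
$$h^f=|s|\ \text{ on }\mathcal T,\qquad h^f=\delta\ \text{ on }M\setminus\mathcal T. \tag{4.2}$$
To see the second identity, suppose $h^f(x)<\delta(x)$. Then $x=\Phi(y,s)$, and the closed ball of radius $|s|$ about $x$ lies in $\Omega$. This forces $y\in U$. It also forces $-\ell_-<s<\ell_+$, because $B_\pm(y)$ touch $\partial M$.

### 4.2. Errors near the window cost stability

**Proposition 4.1.** *There are $\epsilon_0,c>0$ such that every $g:M\to\mathcal Y$ with $\mu(g\ne f)<\epsilon_0$ satisfies*
$$\mathcal S(g)\le\mathcal S(f)-c\,\mu(\mathcal T\cap\{g\ne f\})^2.$$

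*Proof.* Changing all labels above 2 into 1, or all into 2, does not lower $\mathcal S$ and creates no errors. Each error of $g$ survives one of these two changes. So we may assume that $g$ uses only the labels 1 and 2. We may also assume $\mathcal S(g)\ge\mathcal S(f)-\epsilon_0^2$.

The function $u=h^g_1-h^g_2$ is 1-Lipschitz and $|u|\le\delta$. Consider a uniform limit $u^*$ of such functions as $\epsilon_0\to0$. We have $f=1$ almost everywhere on $\{u^*>0\}$, so $u^*_+\le h_1^f$. Likewise $u^*_-\le h_2^f$. Since $\int|u^*|\ge\mathcal S(f)$, both are equalities. By Arzelà–Ascoli we can therefore fix $\epsilon_0$ so that $|u-(h_1^f-h_2^f)|<r$.

On $\overline{\mathcal T}$ put $\phi(y,s)=u(\Phi(y,s))-s$, so that $|\phi|<r$. Since $|\nabla u|\le1$ and $\nu\perp\partial_{y_k}\Phi$, almost everywhere
$$-\partial_s\phi=1-\nabla u\cdot\nu\ \ge\ \tfrac12|\nabla u-\nu|^2\ \ge\ \tfrac14|\nabla_y\phi|^2. \tag{4.3}$$
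In particular $\phi$ is non-increasing in $s$. Put
$$\Delta(y)=\phi(y,-r)-\phi(y,r)\in[0,2r],\qquad \mathcal E=\int_U\Delta,\qquad \alpha(y)=\max_{|s|\le r}|\phi(y,s)|.$$

For $|y|=r$ and $0<s<r$ we have $u\le\delta\le s$, so $\phi_+=0$. Poincaré's inequality and (4.3) give
$$\int_U\phi_+(y,s)^2\,dy\le4r^2\int_U(-\partial_s\phi)\,dy.$$
Now use $\phi(y,-r)\le\phi(y,s)+\Delta(y)$ and average over $s\in(0,r)$. This gives $\int_U\phi_+(y,-r)^2\le8r\mathcal E+4r\mathcal E$. The same bound holds for $\phi_-(y,r)$. Hence
$$\int_U\alpha^2\le24r\,\mathcal E. \tag{4.4}$$

Almost every error of $g$ in $\mathcal T$ lies in $Z=\mathcal T\cap\{su\le0\}$. On $Z$ we have $|s|+|u|=|\phi|<r$, so both $|s|$ and $|u|$ are at most $\alpha(y)$. By the balance condition (4.1) and monotonicity,
$$-\int_{-\ell_-}^{\ell_+}\operatorname{sgn}(s)\,\phi\,J\,ds=\int_{-\ell_-}^{\ell_+}|\phi(y,s)-\phi(y,0)|\,J\,ds\ge\tfrac12\Delta(y).$$
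Together with (4.2) and (4.4), this yields
$$\mathcal S(f)-\mathcal S(g)\ge-\int_{\mathcal T}\operatorname{sgn}(s)\,\phi\,d\mu-2\int_Z|u|\,d\mu\ \ge\ \tfrac12\mathcal E-8\int_U\alpha^2\ \ge\ \tfrac14\mathcal E.$$
Finally $\mu(Z)\le4\int_U\alpha$, which is at most a constant times $\sqrt{\mathcal E}$ by (4.4). ∎

### 4.3. Networks must make such errors

*Proof of Theorem 2.1.* **Part 1.** Let $\Gamma_0$ be the graph of $\gamma$ over $\{|y|<r/2\}$.

An analytic function on a ball that is constant on a non-empty relatively open part of $\Gamma_0$ must be constant. Otherwise, subtract the constant and consider the lowest order at which some derivative does not vanish identically on that part. A derivative of one order lower vanishes there, and has non-zero gradient at some point of that part. The implicit function theorem would make $\gamma$ analytic somewhere.

Next we find a ball centred on $\Gamma_0$ on which all neurons are analytic. Suppose the input of a neuron is analytic on such a ball. If the input is constant, so is the output. If not, its values on $\Gamma_0$ fill an interval, and this interval contains a point where the activation is analytic. The output is then analytic on a smaller ball centred on $\Gamma_0$. Treating the neurons in order gives the required ball.

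Suppose $\mathcal S([\psi])\ge\mathcal S(f)$. By Proposition 4.1, $[\psi]=f$ almost everywhere on $\mathcal T$. So $\psi_1=\psi_2$ on $\Gamma_0$, and hence on the whole ball. The label 2 is then never predicted in that ball, a contradiction.

**Part 2.** Choose a cube in $U$ on which $\partial_1^2\gamma\ge c_0>0$, and fix $y_2,\dots,y_{d-1}$ in it. Each hidden layer splits a linear piece of the network in the $(y_1,t)$-plane into at most $(N+1)^2$ convex sets. So this plane is partitioned into at most $P=q(N+1)^{2L}$ convex sets on which the prediction is constant.

Let $w=c_1/P$, with $c_1$ a small constant. Let $a$ range over a suitable fixed interval, and let $0<s<c_0w^2/8$. The $P+1$ points
$$(a+kw,\ \gamma(a+kw)-s),\qquad 0\le k\le P,$$
have label 2, and the midpoint of any two has label 1. All these points lie in $\mathcal T$. Two of the $P+1$ points share a convex set, so one of the at most $(P+1)^2$ points and midpoints is misclassified.

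Each of them depends on $(a,s)$ through an injective area-preserving map. The misclassified area is therefore at least a constant times $w^2/P^2$. Integrating over $y_2,\dots,y_{d-1}$ gives $\mu(\mathcal T\cap\{[\psi]\ne f\})\ge c_2P^{-4}$. Proposition 4.1 completes the proof. ∎

## 5. Local optimality on convex domains

In this section $M$ is a convex body and $f$ is locally optimal. Write $h_i=h_i^f$, $h=h^f$ and $\mathbf h=(h_i)_i$.

We will inflate the classes by random amounts and translate the partition. To second order, this gains stability near the decision boundary and may lose it at points equidistant from two other classes. We show that the gain exceeds the loss by a curvature term. Since the decision boundary may have infinite area, we first regularise.

### 5.1. Regularisation

Let $\mathcal K$ be the set of tuples $u=(u_1,\dots,u_q)$ of non-negative 1-Lipschitz functions that vanish outside $\Omega$ and are positive on disjoint sets. It is compact in the uniform norm. Write $|u|=\sum u_i$ and $\Lambda(u)=\int|u|$.

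**Lemma 5.1.** *Every local maximiser $u$ of $\Lambda$ on $\mathcal K$ has $|u|>0$ almost everywhere in $M$. The tuple $\mathbf h$ is such a local maximiser.*

*Proof.* Suppose $z\in\Omega$ is a density point of $\{|u|=0\}$. Then $|u|=o(r)$ on $B(z,2r)$. Replace each $u_i$ by $\min\{u_i,(|x-z|-r)_+\}$, and add $(r-|x-z|)_+$ to $u_1$. For small $r$ nothing changes outside $B(z,2r)$, and $\Lambda$ increases by $(c_d-o(1))r^{d+1}$ with $c_d>0$. This proves the first claim.

For $u\in\mathcal K$, let $g_u=i$ on $\{u_i>0\}$ and $g_u=f$ elsewhere. Then $\mathcal S(g_u)\ge\Lambda(u)$. The modification above, applied to $\mathbf h$, changes the labels only on $B(z,r)$, up to a null set. So local optimality gives $h>0$ almost everywhere.

If $\|u-\mathbf h\|_\infty\le\tau$, then $g_u=f$ almost everywhere on $\{h>\tau\}$. Hence $g_u$ is $\epsilon_0$-close to $f$ for small $\tau$, and $\Lambda(u)\le\Lambda(\mathbf h)$. ∎

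For small $\eta>0$ and $v\in\mathcal K$, put
$$G_0=\{x:\operatorname{dist}(x,M)>\eta\},\qquad G_i=\{v_i>0\}\quad(1\le i\le q).$$
Let $\mathcal K_\eta$ be the closed set of those $v$ for which $G_0,\dots,G_q$ are at mutual distance at least $2\eta$.

We build competitors from balls. Let $Y_1,\dots,Y_q\subset M$ be disjoint. Call a real function $R$ on their union *admissible* if
$$R\le\delta-\eta,\qquad R(x)+R(y)\le|x-y|-2\eta\quad\text{for }x,y\text{ in different }Y_i. \tag{5.1}$$
Then $v^R_i=\sup_{x\in Y_i}(R(x)-|\cdot-x|)_+$ defines an element $v^R\in\mathcal K_\eta$. The same construction with $\eta=0$ gives an element of $\mathcal K$. If $v\in\mathcal K_\eta$, then $R=|v|$ is admissible on $G_1,\dots,G_q$.

Define
$$\varphi(s)=\int_0^s\min\{1,\sigma_+/\eta\}^2\,d\sigma,\qquad E(v)=\sum_i\int\varphi(v_i)-\lambda\sum_i\|\varphi(v_i)-h_i\|_{L^2}^2.$$
Thus $\varphi(s)=s_+^3/(3\eta^2)$ for $s\le\eta$, and $\varphi(s)=s-2\eta/3$ for $s\ge\eta$.

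**Lemma 5.2.** *One can choose $0<\lambda=o(\eta)$ and local maximisers $v^\eta$ of $E$ on $\mathcal K_\eta$ such that $v^\eta\to\mathbf h$ uniformly as $\eta\to0$.*

*Proof.* Fix $\tau$ such that $\mathbf h$ maximises $\Lambda$ within distance $2\tau$. Let $\vartheta(\eta)>0$ be the supremum of $\mu(M\cap\{|u|<\eta\})$ over all $u\in\mathcal K$ with
$$\|u-\mathbf h\|_\infty\le\tau,\qquad\Lambda(u)\ge\mathcal S(f)-2\eta\mu(M).$$
Any limit of such tuples as $\eta\to0$ is a local maximiser of $\Lambda$. So $\vartheta\to0$ by Lemma 5.1 and compactness. Put $\lambda=\eta\sqrt\vartheta$, and let $v$ maximise $E$ on $\{v\in\mathcal K_\eta:\|v-\mathbf h\|_\infty\le\tau\}$.

Comparison with $((h_i-\eta)_+)_i$ gives
$$\Lambda(v)\ge E(v)\ge\mathcal S(f)-\big(\tfrac53\eta+3\lambda\eta^2\big)\mu(M).$$
For small $\eta$ it follows that $\mu(|v|\ge\eta)\ge\mu(M)-\vartheta$. The radii $|v|+\eta$ on $G_1,\dots,G_q$ define an element of $\mathcal K$ within $2\tau$ of $\mathbf h$. Therefore $\Lambda(v)+\eta\mu(|v|>0)\le\mathcal S(f)$, and
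$$\sum_i\int\varphi(v_i)\le\mathcal S(f)-\tfrac53\eta\,(\mu(M)-\vartheta).$$
The two displays give $\sum\|\varphi(v_i)-h_i\|^2_{L^2}\le\frac53\sqrt\vartheta+3\eta^2\mu(M)\to0$. By equicontinuity $v\to\mathbf h$ uniformly, so the constraint $\|v-\mathbf h\|_\infty\le\tau$ is eventually inactive. ∎

Fix a small $\eta$ and write $v=v^\eta$. From now on $C$ denotes constants depending only on $d,q,M$. The symbols $O$ and $o$ refer to a perturbation size $\epsilon\to0$ and may depend on $\eta$.

With $\omega_i=1-2\lambda(\varphi(v_i)-h_i)$ we have the identity
$$E(v')-E(v)=\sum_i\int\omega_i\big(\varphi(v'_i)-\varphi(v_i)\big)-\lambda\sum_i\|\varphi(v_i')-\varphi(v_i)\|_{L^2}^2. \tag{5.2}$$
The weights $\omega_i$ are $4\lambda$-Lipschitz and satisfy $|\omega_i-1|\le C\lambda$. On $G_i$ we also write $\omega$ for $\omega_i$.

Put $D_j=\operatorname{dist}(\cdot,G_j)-2\eta$, so that $D_0=\delta-\eta$ on $M$. Then
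$$v_i=(V_i)_+,\qquad\text{where }V_i=\min_{0\le j\le q,\ j\ne i}D_j. \tag{5.3}$$
Indeed, $v_i\le(V_i)_+$ by the separation constraint. If they differed, moving $v_i$ slightly towards $(V_i)_+$ would stay in $\mathcal K_\eta$ and increase $E$.

### 5.2. Needles

For $i\ge1$ and $j\ne i$, let $\Gamma_{ij}$ be the compact set of midpoints $z$ of pairs $(x,y)\in\overline{G_i}\times\overline{G_j}$ with $|x-y|=2\eta$. Put $\nu(z)=(x-y)/(2\eta)$. For two such pairs, the inequalities $|x-y'|\ge2\eta$ and $|x'-y|\ge2\eta$ imply
$$|\nu-\nu'|\le|z-z'|/\eta,\qquad|(z'-z)\cdot\nu|\le|z'-z|^2/(2\eta).$$
By Whitney's extension theorem [15, Chapter VI], $\Gamma_{ij}$ lies in a $C^{1,1}$ hypersurface with normal $\nu$. In particular $\mathcal H(\Gamma_{ij})<\infty$.

Let $\ell(z)$ be the largest $s\ge\eta$ with $v_i(z+s\nu)=s-\eta$. The *needle* with foot $z$ is $\{z+s\nu:\eta<s\le\ell\}$. Its *tip* is $z+\ell\nu$, and its *ball* is $B(z+\ell\nu,\ell)$. These balls lie in $M$, and balls belonging to different classes $i$ are disjoint.

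By (5.3), a point of $G_i$ lies on one needle for each of its nearest points in $\bigcup_{j\ne i}\overline{G_j}$. If there are several, it is the tip of each.

A needle is *inner* if $j\ge1$. Then $z\in\Gamma_{ji}$ is also the foot of an *opposite* needle, whose data we mark with a star. Let $\Gamma$ be the disjoint union of the sets $\Gamma_{ij}$ with $i,j\ge1$.

At almost every foot, $D\nu$ is symmetric, with eigenvalues $\kappa_1,\dots,\kappa_{d-1}$. The set $\Gamma_{ij}$ avoids the balls of its needles. So $\kappa_k\ge-1/\ell$, and for inner needles also $\kappa_k\le1/\ell^*$. By the area formula, the tips form a Lebesgue null set and, along the needles,
$$d\mu=J(s)\,ds\,d\mathcal H(z),\qquad J(s)=\prod_k(1+s\kappa_k). \tag{5.4}$$
For inner needles, $J^*(s)=J(-s)$.

**Lemma 5.3.** *There are $c,K>0$, depending on $\eta$, with the following properties.*

*(a) On a needle from $\Gamma_{ij}$ we have $(D_k-v_i)(z+s\nu)\ge c(\ell-s)$ for all $k\ne i,j$.*

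*(b) Let $x\in G_i$ and $y\in G_j$, with $i,j\ge1$ distinct. Put $\Delta=|x-y|-v_i(x)-v_j(y)-2\eta$. If $K\Delta<v_i(x)$, then $D_j(x)+D_i(y)\le|x-y|-2\eta$.*

*Proof.* Let $x\in G_i$ and $y'\in\overline{G_j}$, with $L=|x-y'|=v_i(x)+2\eta+\Delta\le C$. Let $x_\sigma$ be the point of $[x,y']$ at distance $\sigma$ from $x$. Every $w\in G_k$ with $k\ne i,j$ has $|w-x|\ge L-\Delta$ and $|w-y'|\ge2\eta$. Therefore
$$\begin{aligned}|w-x_\sigma|^2&=(1-\tfrac\sigma L)|w-x|^2+\tfrac\sigma L|w-y'|^2-\sigma(L-\sigma)\\&\ge(L-\sigma)^2+4\eta^2\sigma/L-2L\Delta.\end{aligned}$$
For (a), take $x$ to be the tip and $y'=z-\eta\nu$, so that $\Delta=0$.

For (b), take $y'\in[x,y]$ at distance $v_j(y)$ from $y$, and let $K\Delta<\sigma<D_j(x)$. Then $D_j(x_\sigma)>0$ and $L-\sigma>2\eta$. For large $K$, the display gives $D_k(x_\sigma)>0$ for all $k\ne i,j$. So $x_\sigma\in G_i$ by (5.3), and $D_i(y)\le|x-y|-\sigma-2\eta$. Let $\sigma$ increase to $D_j(x)$. ∎

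Let $\Sigma$ be the set of points, in any $G_i$ with $i\ge1$, where the minimum in (5.3) is attained by at least two indices. Call $x\in\Sigma$ *regular* if it is the tip of exactly two needles. We denote their directions by $\nu,\nu'$. At a regular point the two minimising functions $D_j,D_k$ are differentiable, with gradients $\nu,\nu'$.

**Lemma 5.4.** *(a) $\mathcal H$-almost every point of $\Sigma$ is regular. For any non-negative Borel function $\zeta$ on the set of needles,*
$$\int_{\{\text{feet with tip in }\Sigma\}}\zeta\,J(\ell)\,d\mathcal H=\int_\Sigma(\zeta+\zeta')\,\frac{|\nu-\nu'|}2\,d\mathcal H,$$
*where $\zeta,\zeta'$ on the right are the values on the two needles.*

*(b) Let $Q_\epsilon=O(\epsilon)$ be functions on $G_1\cup\dots\cup G_q$. Suppose that $Q_\epsilon$ vanishes on $G_i$ except where two of the $D_j$, $j\ne i$, are at most $v_i+4\epsilon$. Suppose also that at regular points*
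$$\epsilon^{-1}Q_\epsilon(x+\epsilon\xi)\to Q_x\big((\nu-\nu')\cdot\xi\big)\quad\text{whenever }(\nu-\nu')\cdot\xi\ne0.$$
*Then*
$$\epsilon^{-2}\int Q_\epsilon\,d\mu\ \to\ \int_\Sigma\frac{1}{|\nu-\nu'|}\Big(\int_{\mathbb R}Q_x\Big)\,d\mathcal H(x).$$

*Proof.* (a) Suppose $z,z'\in\Gamma_{ij}$ have tips in $\Sigma$, and $\ell(z')<\ell(z)$. At the tip of $z'$ we have $D_k=v_i$ for some $k\ne i,j$. The point $z+\ell(z')\nu(z)$ is within $C|z-z'|/\eta$ of that tip. Lemma 5.3(a) then bounds $\ell(z)-\ell(z')$ by a multiple of $|z-z'|$. So the tip map is Lipschitz on these feet, and $\Sigma$ is rectifiable with finite measure.

At almost every $x\in\Sigma$ there is an approximate tangent plane, with unit normal $n$, along which $v_i$ is differentiable [2, Section 2.11]. For each nearest point $y$, the function $|\cdot-y|-2\eta$ touches $v_i$ from above at $x$. Hence all needles ending at $x$ have directions with the same tangential component. There are thus exactly two of them, and $|\nu\cdot n|=|\nu'\cdot n|=|\nu-\nu'|/2$.

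The differential of the tip map, followed by projection onto $\nu^\perp$, is $\mathrm{Id}+\ell D\nu$. So $J(\ell)$ is $|\nu\cdot n|$ times the Jacobian of the tip map. The area formula gives the identity.

(b) By Lemma 5.3(a), $Q_\epsilon$ is supported within $O(\epsilon)$ of the tip on each needle. For small $\epsilon$ it vanishes on any given needle whose tip is not in $\Sigma$. Substitute $s=\ell-\epsilon\sigma$ in (5.4) and use dominated convergence. Non-regular tips contribute nothing, by (a).

At a regular tip, the needle with direction $\nu$ contributes
$$\frac{J(\ell)}{1-\nu\cdot\nu'}\int_{-\infty}^0Q_x.$$
The other needle contributes the corresponding expression with $\int_0^\infty Q_x$. Now apply (a) and $1-\nu\cdot\nu'=|\nu-\nu'|^2/2$. ∎

### 5.3. The first and second variations

Put $b(s)=\varphi'(s-\eta)$. For an inner needle, define its mass $m$, its gain $I$ and its cost $\Psi$ by
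$$m=\int_\eta^\ell bJ,\qquad I=\int_\eta^\ell b'J,\qquad\Psi=b(\ell)J(\ell)X^2,\quad\text{where }X=\frac{\ell+\ell^*}{2\ell^*}.$$

**Lemma 5.5 (Balance).** *Almost everywhere on $\Gamma$ we have $m\le(1+C\lambda)m^*$ and $\ell\le C\ell^*$.*

*Proof.* Fix distinct $i,j\ge1$ and a Borel function $\zeta:\Gamma_{ij}\to[-1,1]$. Away from tips, put $\xi=\zeta(z)$ on the needle from $z\in\Gamma_{ij}$, $\xi=-\zeta(z)$ on its opposite, and $\xi=0$ on all other needles.

Consider (5.1) with $R=|v|$, at points that are not tips. If the first constraint is an equality at $x$, then $\xi(x)=0$. If the second is an equality, then $x,y$ lie on opposite needles, so $\xi(x)+\xi(y)=0$.

By Lusin's theorem, choose a compact set $F$ of non-tips, of nearly full measure in $G=G_1\cup\dots\cup G_q$, on which $\xi$ is continuous. Fix $\theta\in(0,1)$ and put
$$R=|v|+\epsilon(\xi-\theta)\ \text{ on }F,\qquad R=|v|-\epsilon\ \text{ on }G\setminus F.$$
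By compactness, $R$ is admissible for small $\epsilon$. Also $v^R_i\ge R$ on $G_i$, and $\|v^R-v\|_\infty\le2\epsilon$.

Insert $v^R$ in (5.2), divide by $\epsilon$ and let $\epsilon\to0$. Then let $\theta\to0$ and $\mu(G\setminus F)\to0$. We obtain $\int_G\omega\,\varphi'(|v|)\,\xi\le0$. As $\zeta$ is arbitrary, almost every pair of opposite needles has equal $\omega$-weighted masses. This proves the first claim.

If $\ell\ge4\ell^*$, then $\kappa_k\ge-1/\ell$ gives
$$m\ge\int_{\ell/2}^\ell(1-s/\ell)^{d-1}ds=2^{-d}\ell/d,\qquad m^*\le2^{d-1}\ell^*.$$
The second claim follows. ∎

Let $\Sigma_0$ be the set of regular points at which one of the two needles is not inner. For an inner needle with a regular tip and $J(\ell)>0$, put
$$\chi=1\ \text{ if the tip is not in }\Sigma_0,\qquad\chi=\frac{1+\nu\cdot\nu'}{(1-\nu\cdot\nu')X^2}\ \text{ if it is}.$$
For all other inner needles put $\chi=0$.

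**Lemma 5.6 (Second variation).** *We have $0\le\chi\le1$, and*
$$\int_\Gamma I\,d\mathcal H\le(1+C\lambda)\int_\Gamma\chi\Psi\,d\mathcal H+C\lambda.$$

*Proof.* **Step 1: competitors.** Let $t\in\mathbb R^q$ and $a\in\mathbb R^d$. Assume either $a=0$ and $\max|t_i|\le\epsilon$, or $t=0$ and $|a|=\epsilon$. Put
$$\hat v_i(x)=\min\Big\{D_0(x),\ \min_{j\ne0,i}\big(D_j(x-a)+t_i-t_j\big)\Big\}.$$
This function is 1-Lipschitz, and $|\hat v_i-V_i|\le2\epsilon$.

The radii $R=\hat v_i$ on $Y_i=\{v_i>(6K+1)\epsilon\}$ are admissible. To see this, take $x\in Y_i$ and $y\in Y_j$. If $|x-y|-2\eta\ge v_i(x)+v_j(y)+4\epsilon$, there is nothing to prove. Otherwise Lemma 5.3(b) applies to $x-a$ and $y-a$, and the terms $t_i-t_j$ and $t_j-t_i$ cancel.

On $Y_i$ we have $v^R_i=(\hat v_i)_+$. Elsewhere both are $O(\epsilon)$. Since $\varphi$ is cubic near zero, $E(\hat v)\le E(v)+O(\epsilon^3)$. By (5.2),
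$$\mathcal D(t,a):=\sum_i\int\omega_i\big(\varphi(\hat v_i)-\varphi(v_i)\big)\le C\lambda\epsilon^2+O(\epsilon^3). \tag{5.5}$$
For the same reason, in the integrals for class $i$ below, the region outside $G_i$ contributes only $O(\epsilon^3)$.

**Step 2: random inflation.** Take $a=0$ and $t_i=\pm\epsilon/\sqrt2$, with independent uniform signs. Put $t_{ij}=t_i-t_j$ for $j\ge1$, and $t_{i0}=0$. On a needle from $\Gamma_{ij}$, define $Q_\epsilon$ by
$$\omega_i\varphi(\hat v_i)=\omega_i\varphi(v_i+t_{ij})-Q_\epsilon.$$
The mean of $\varphi(v_i+t_{ij})-\varphi(v_i)$ is $\frac12\epsilon^2\varphi''(v_i)+o(\epsilon^2)$ almost everywhere on inner needles, and is uniformly $O(\epsilon^2)$. It is zero on the other needles.

At a regular point with minimising indices $j,k$, put $\alpha=(t_{ij}-t_{ik})/\epsilon$. Then $Q_x(\sigma)$ equals $\omega\varphi'(|v|)$ times $(\sigma+\alpha)_+$ for $\sigma<0$, and times $(-\sigma-\alpha)_+$ for $\sigma>0$. So $\int Q_x=\omega\varphi'(|v|)\alpha^2/2$. In every case $\mathbb E\alpha^2=1$. Lemma 5.4(b) gives
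$$\frac{2\,\mathbb E\,\mathcal D(t,0)}{\epsilon^2}\ \to\ \int_{\text{inner needles}}\omega\varphi''(|v|)\,d\mu-\int_\Sigma\frac{\omega\varphi'(|v|)}{|\nu-\nu'|}\,d\mathcal H.$$

**Step 3: translation.** Take $t=0$ and $a=\epsilon e$, with $e$ a unit vector. For class $i$ put $D=\min_{j\ne0,i}D_j$ and $F(x,y)=\varphi(\min\{D(x),D_0(y)\})$. Substitute $x\mapsto x+a$ in $\mathcal D(0,a)$, and use the Lipschitz bound on $\omega_i$. Up to an error of at most $C\lambda\epsilon^2$, the quantity $\mathcal D(0,a)+\mathcal D(0,-a)$ is the sum over $i$ of the integrals of
$$Q_\epsilon(x)=\omega_i(x)\big[F(x,x+a)+F(x+a,x)-F(x,x)-F(x+a,x+a)\big].$$

This vanishes unless $|D-D_0|\le2\epsilon$, so only $\Sigma_0$ contributes in Lemma 5.4(b). There, with $\nu$ the direction of the inner needle,
$$Q_x(\sigma)=\omega\varphi'(|v|)\big[k(\sigma)-k(\sigma+\nu\cdot e)\big],\qquad k(\sigma)=\min\{\sigma,\nu'\cdot e\}-\min\{\sigma,0\}.$$
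Hence $\int Q_x=-\omega\varphi'(|v|)(\nu\cdot e)(\nu'\cdot e)$.

Sum over an orthonormal basis of vectors $e$, add Step 2, and use (5.5). This gives
$$\int_{\text{inner needles}}\omega\varphi''(|v|)\,d\mu\le\int_\Sigma\omega\varphi'(|v|)\,\frac{1+\mathbf 1_{\Sigma_0}\,\nu\cdot\nu'}{|\nu-\nu'|}\,d\mathcal H+C\lambda. \tag{5.6}$$
Both integrands are non-negative, so we may drop $\omega$ at the cost of a factor $1+C\lambda$.

**Step 4: the angles at a tip.** Let $x\notin\Sigma_0$ be regular. Its two needles have the same $\ell$. Their opposite needles belong to different classes, so their balls are disjoint. If these balls have radii $r,r'$, their centres are $x-(\ell+r)\nu$ and $x-(\ell+r')\nu'$. Thus
$$(r-r')^2+(\ell+r)(\ell+r')|\nu-\nu'|^2\ge(r+r')^2.$$
This says that $|\nu-\nu'|^{-2}\le XX'$. Consequently
$$\frac1{|\nu-\nu'|}\le(X^2+X'^2)\,\frac{|\nu-\nu'|}2.$$

Now let $x\in\Sigma_0$. The ball $B(x,\ell)$ touches $\partial M$ at $z'=x-\ell\nu'$. By convexity, $M$ lies in the half-space $\{y:(y-z')\cdot\nu'\ge0\}$. So does the ball opposite to the inner needle, which gives
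$$\ell-(\ell+\ell^*)\,\nu\cdot\nu'\ge\ell^*. \tag{5.7}$$
Hence $(1+\nu\cdot\nu')/(1-\nu\cdot\nu')\le\ell/\ell^*\le X^2$, and so $\chi\le1$. Moreover
$$\frac{1+\nu\cdot\nu'}{|\nu-\nu'|}=\frac{1+\nu\cdot\nu'}{1-\nu\cdot\nu'}\cdot\frac{|\nu-\nu'|}2.$$
Insert these relations in (5.6), and apply Lemma 5.4(a) and (5.4). ∎

### 5.4. The gain exceeds the cost

We measure the curvature along an inner needle by
$$\Theta(s)=\sum_k\frac{|s|\kappa_k^2}{1+s\kappa_k},\qquad\mathcal C=\int_\eta^\ell\min\{\Theta,1\}\,bJ\,ds.$$

**Lemma 5.7 (Needle inequality).** *Almost everywhere on $\Gamma$,*
$$\Psi+\Psi^*+\tfrac14(\mathcal C+\mathcal C^*)\le(1+C\lambda)(I+I^*)+C\lambda(m+m^*)/\eta.$$

*Proof.* If either mass is zero, then both needles are empty by Lemma 5.5. So assume $m\ge m^*>0$. Put
$$W(s)=b(|s|)J(s),\qquad H=J'/J,\qquad\beta=b'/b.$$
The function $H$ is non-increasing, and $|H(s)-H(0)|=\Theta(s)$. We have $\beta(s)=2/(s-\eta)$ on $(\eta,2\eta)$ and $\beta=0$ beyond. So both $\beta(s)$ and $s^2\beta(s)$ are non-increasing.

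We grow the two needles at equal mass. For $0\le n\le m^*$, define $p,r\ge\eta$ by $\int_\eta^pW=\int_{-r}^{-\eta}W=n$. Put $X_+=(p+r)/(2r)$ and $X_-=(p+r)/(2p)$, and let
$$\Xi(n)=W(p)X_+^2+W(-r)X_-^2-\int_{-r}^pb'(|s|)J(s)\,ds.$$
Then $\Xi$ is continuous, locally Lipschitz on $(0,m^*)$, and $\Xi(0)=0$. We claim that almost everywhere
$$\Xi'\le-\tfrac14\big(\Theta(p)+\Theta(-r)\big). \tag{5.8}$$

Write $e^\tau=r/p$ and $e^\sigma=W(p)/W(-r)$, so that $X_\pm=(1+e^{\mp\tau})/2$. Using $p'=1/W(p)$ and $r'=1/W(-r)$, we find $\Xi'=T_1+T_2+T_3$, where
$$\begin{aligned}T_1&=\beta(p)(X_+^2-1)+\beta(r)(X_-^2-1),\\T_2&=H(p)X_+^2-H(-r)X_-^2,\\T_3&=W(p)(X_+^2)'+W(-r)(X_-^2)'=\frac{p+r}{pr}\big(\cosh\tau-\cosh(\sigma-2\tau)\big).\end{aligned}$$

Since $s^2\beta(s)$ is non-increasing,
$$T_1=\frac{r-p}{4p^2r^2}\Big[r^2\beta(r)(r+3p)-p^2\beta(p)(3r+p)\Big]\le0.$$

Let $\bar H$ be the mean of $H$ over $[-r,p]$. Since $H(p)\le\bar H\le H(-r)$ and $X_\pm\ge\frac12$,
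$$T_2\le\bar H(X_+^2-X_-^2)-\tfrac14\big(\Theta(p)+\Theta(-r)\big).$$
Here
$$X_+^2-X_-^2=-\frac{(p+r)^2}{2pr}\sinh\tau,\qquad(p+r)\bar H=\sigma+\log\frac{b(r)}{b(p)}.$$
As $b$ is non-decreasing, $\sinh\tau\cdot\log(b(r)/b(p))\ge0$. Therefore
$$\bar H(X_+^2-X_-^2)+T_3\le\frac{p+r}{2pr}\big[-\sigma\sinh\tau+2\cosh\tau-2\cosh(\sigma-2\tau)\big].$$
The tangent line of $\cosh$ at $-\tau$ gives $\cosh(\sigma-2\tau)\ge\cosh\tau-(\sigma-\tau)\sinh\tau$. Also $\cosh(\sigma-2\tau)\ge1$. Adding these two bounds shows that the bracket is at most $\cosh\tau-1-\tau\sinh\tau\le0$. This proves (5.8).

Integrating (5.8), and now writing $p=p(m^*)$, we get
$$W(p)X_+^2+W(-\ell^*)X_-^2+\tfrac14\int_{-\ell^*}^p\Theta W\le I+I^*.$$

It remains to move the endpoint from $p$ to $\ell$, keeping $r=\ell^*$. By Lemma 5.5, the added mass is $\int_p^\ell W\le C\lambda m^*$, and $X_+\le C$. As the endpoint $s$ increases, $X_-$ decreases. Since $H(s)\le(d-1)/s$, we also have
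$$\partial_s(WX_+^2)\le C\big(\beta(p)+1/\eta\big)W.$$
Finally $\beta(p)m^*\le\int_\eta^p\beta W\le I$. So the cost increases by at most $C\lambda(I+m^*/\eta)$. The omitted part of $\mathcal C$ is at most $C\lambda m^*$. ∎

By (5.4), $\int_\Gamma m\le\mu(M)$ and $\int_\Gamma I\le2\mu(M)/\eta$. Integrating Lemma 5.7 over $\Gamma$ therefore gives
$$\int_\Gamma\big(\Psi+\tfrac14\mathcal C\big)\le\int_\Gamma I+C\lambda/\eta.$$
In particular $\int_\Gamma\Psi\le C/\eta$. Combining this with Lemma 5.6, we reach the main estimate:
$$\int_\Gamma\Big((1-\chi)\Psi+\tfrac14\mathcal C\Big)\,d\mathcal H\le C\lambda/\eta\ \longrightarrow\ 0\qquad(\eta\to0). \tag{5.9}$$

## 6. Proof of Theorem 2.3

By Lemma 3.3 we may assume that $f$ is locally optimal, so Section 5 applies. Call the connected components of the sets $\{h_i>0\}$ *cells*. By Lemma 5.1 they cover almost all of $M$.

**Claim 1: every cell is convex.** On $G_i$, the function $v_i+2\eta$ is a distance function, and so is locally semiconcave. Its distributional Hessian is therefore bounded above by its Alexandrov Hessian, the almost everywhere derivative of $\nabla v_i$. Let $P$ be the positive part of the largest eigenvalue of the latter.

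On needles that are not inner, $v_i$ agrees with the concave function $\delta-\eta$. So $P=0$ almost everywhere on them. On inner needles, differentiating $\nabla v_i(z+s\nu)=\nu(z)$ gives the eigenvalues $0$ and $\kappa_k/(1+s\kappa_k)$. Hence $P\le1/s$ and $sP^2\le\Theta(s)$.

Fix a compact subset of $\{h_i>0\}$. For small $\eta$, the parameter $s$ is bounded below on it, and $b(s)=1$. So (5.9) gives $\int P^2\to0$ over this set. Since $v_i\to h_i$ uniformly, $h_i$ is locally concave on $\{h_i>0\}$.

For a cell $A$, consider the pairs $(x,y)\in A\times A$ with $[x,y]\subset A$. They form a non-empty open set. This set is also closed in $A\times A$, because $h\ge\min\{h(x),h(y)\}$ on each such segment. Hence $A$ is convex.

**Claim 2: there are finitely many cells.** Suppose there are infinitely many, $A_1,A_2,\dots$. Choose $n$ so large that any relabelling of the cells beyond $A_n$ is $\epsilon_0$-close to $f$. This is possible because a cell of small volume has small inradius. Relabelling whole cells cannot decrease $h$ anywhere. By local optimality and continuity, these relabellings leave $h$ unchanged.

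Give all cells beyond $A_n$ the label 1. This shows that $h>0$ on $\Omega\setminus\bigcup_{k\le n}\overline{A_k}$. So $\partial A_{n+1}\cap\Omega$, which has positive $\mathcal H$-measure, lies in $\bigcup_{k\le n}\overline{A_k}$.

Hence $A_{n+1}$ shares a $(d-1)$-dimensional face in $\Omega$ with some $A_k$. Giving $A_{n+1}$ the label of $A_k$ makes $h$ positive on the relative interior of this face, where it was zero. This is a contradiction.

**The ReLU network.** If there is only one cell, a constant network suffices. Otherwise choose affine functions $l_{kk'}=-l_{k'k}$ with unit gradient that are positive on $A_k$ and negative on $A_{k'}$. Put $l_k=\min_{k'\ne k}l_{kk'}$. Since the cells cover almost all of $M$, we have $A_k=\Omega\cap\{l_k>0\}$. The formula
$$\psi_i=\sum_{k:\ A_k\text{ has label }i}(l_k)_+$$
defines a ReLU network that predicts the correct label on every cell. This proves statement 2.

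**Claim 3: if $M$ is strictly convex, there is only one cell.** Suppose there are several. On $A_k$ we have $h=\min\{\delta,l_k\}$. Each hyperplane $\{l_{kk'}=0\}$ meets $\Omega$, so a ball in $M$ can be tangent to it only at a point of $\Omega$.

Near a point of $\partial M$ lying on none of these hyperplanes, some cell $A_k$ contains points with $\delta<l_k$. Near $\partial A_k\cap\Omega$ we have $l_k<\delta$. So $\{l_k=\delta\}$ disconnects $A_k$, and has positive $\mathcal H$-measure in it.

The points with three or more nearest points in $\partial A_k$ form an $\mathcal H$-null set. Indeed, the superdifferential of a semiconcave function has dimension at least two only on a countably $(d-2)$-rectifiable set [1]. Hence some $x_1\in A_k$ has exactly two nearest points in $\partial A_k$: a point $z\in\Omega$ and a point of $\partial M$. Put $x_0=(z+x_1)/2$.

We show that there are $c>0$ and a ball $B$ about $x_0$ such that, for all small $\eta$, almost every point of $B$ lies on an inner needle with
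$$\ell\ge c,\qquad\ell^*\ge c,\qquad\chi\le1-c. \tag{6.1}$$
Since $0<h(x_0)<\delta(x_0)$, the needles near $x_0$ are inner and $\ell$ is bounded below. So is $\ell^*$, by Lemma 5.5.

Suppose the last condition fails. Then, along a sequence $\eta\to0$, there are needles passing arbitrarily near $x_0$ with $\chi\to1$. Their tips are regular. By Lemma 5.4(a), we may choose them so that the second needle at the tip, if inner, also satisfies Lemma 5.5. Pass to a convergent subsequence. The feet tend to $z$, and the tips tend to a point $x_*\in[x_0,x_1]$. There are two cases.

- *The second needles are inner.* Then $B(x_*,h(x_*))$ is externally tangent to two disjoint balls of positive radius in $M$. The two contact points are distinct nearest points of $x_*$ in $\partial A_k$, and both lie in $\Omega$. This contradicts the choice of $x_1$.
- *The second needles are not inner.* Then $\chi\to1$ forces equality in (5.7) in the limit. So a supporting hyperplane of $M$ touches two disjoint balls in $M$. This contradicts strict convexity.

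This proves (6.1). Let $\Gamma'$ be the set of feet satisfying (6.1). On $\Gamma'$ we have $|\kappa_k|\le1/c$. Integration over $c/4<s<c/2$ bounds $\mathcal C$ below by a constant times $\sum\kappa_k^2$. When $\sum\kappa_k^2$ is small, $J(\ell)\ge\frac12$, and then $(1-\chi)\Psi\ge c/8$.

The integrand in (5.9) is therefore bounded below on $\Gamma'$, uniformly in $\eta$. So $\mathcal H(\Gamma')\to0$. But $J$ is uniformly bounded on these needles, and they cover almost all of $B$. This contradicts (5.4).

Thus a locally optimal function on a strictly convex body is almost everywhere constant, and the proof is complete. ∎

## References

[1] G. Alberti, L. Ambrosio and P. Cannarsa. On the singularities of convex functions. *Manuscripta Math.* 76, 1992.

[2] L. Ambrosio, N. Fusco and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford University Press, 2000.

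[3] J. von Berg, A. Fono, M. Datres, S. Maskey and G. Kutyniok. The price of robustness: stable classifiers need overparameterization. arXiv:2603.02806, 2026.

[4] R. G. Casten and C. J. Holland. Instability results for reaction diffusion equations with Neumann boundary conditions. *J. Differential Equations* 27, 1978.

[5] M. Cicalese and G. P. Leonardi. A selection principle for the sharp quantitative isoperimetric inequality. *Arch. Ration. Mech. Anal.* 206, 2012.

[6] L. C. Evans and W. Gangbo. Differential equations methods for the Monge–Kantorovich mass transfer problem. *Mem. Amer. Math. Soc.* 137, 1999.

[7] B. Klartag. Needle decompositions in Riemannian geometry. *Mem. Amer. Math. Soc.* 249, 2017.

[8] R. V. Kohn and P. Sternberg. Local minimisers and singular perturbations. *Proc. Roy. Soc. Edinburgh Sect. A* 111, 1989.

[9] Z. N. D. Liu and A. C. Hansen. Do stable neural networks exist for classification problems? – A new view on stability in AI. arXiv:2401.07874, 2024.

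[10] H. Matano. Asymptotic behavior and stability of solutions of semilinear diffusion equations. *Publ. Res. Inst. Math. Sci.* 15, 1979.

[11] E. Milman and J. Neeman. The Gaussian double-bubble and multi-bubble conjectures. *Ann. of Math.* 195, 2022.

[12] P. Petersen and F. Voigtlaender. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. *Neural Networks* 108, 2018.

[13] A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8, 1999.

[14] N. Soave, H. Tavares, S. Terracini and A. Zilio. Variational problems with long-range interaction. arXiv:1701.05005, 2017.

[15] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, 1970.

[16] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.
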